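\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\App}{\operatorname{App}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ASB}{\textnormal{\textsc{ASB}}}
\newcommand{\RASB}{\textnormal{\textsc{RASB}}}
\newcommand{\mpre}{m^{\mathrm{pre}}}
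\newcommand{\mpost}{m^{\mathrm{post}}}

\title{Paying for the Residual:\\
Near-Minimax Post-Surrogate Acquisition in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual-bandit learner sees a free surrogate after each of $T$ actions and
may then buy the primary outcome, at most $B$ times in total. For $N$ policies
and $K$ actions, Lee and Kosorok (2026) proved regret
$\widetilde O(T\sqrt{K\log N/B})$, a rate that does not depend on how useful
the surrogate is. Under the same assumptions, we prove a bound that is never
larger and that scales with the residual uncertainty left by the surrogate. Our
learner competes with the best of $M$ candidate pairs, each an outcome
predictor with an uncertainty score, and none needs to be correct. If one
candidate has a valid score with conditional mean at most $\gamma$, the earlier
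rate is multiplied by
$\min\{1,\gamma+\sqrt{B/T}+\sqrt{(K\log N+\log M)/B}\}$. The learner does not
know $\gamma$. When $M\ge\max\{N,300B\}$, the new rate is minimax optimal up to
logarithmic factors for every $\gamma$ and every $B\ge K\log_2N$. We also
identify the residual norms that govern regret when acquisition is decided
before and after the surrogate, and show that pacing a budget against an
unknown residual level has an unavoidable logarithmic cost.
\end{abstract}

\section{Introduction}

A surrogate that leaves little doubt about a costly outcome should make a
measurement budget go further. \citet{lee2026} formulated a contextual bandit
in which this can be made precise. The learner sees a context $X_t$, takes an
action $A_t$, receives a surrogate $S_t$, and then makes a decision
$Q_t\in\{0,1\}$ on whether to pay for the primary outcome $Y_t$:
\[
  X_t\longrightarrow A_t\longrightarrow S_t\longrightarrow Q_t
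  \longrightarrow Q_tY_t,
  \qquad \textstyle\sum_{t=1}^TQ_t\le B .
\]
Regret is measured in the primary outcome. Their main theorem shows that the
Audited Surrogate Bandit (\ASB) has regret
$\widetilde O[\sqrt{KT\log N}\{1+\sqrt{T/B}\}]
=\widetilde O(T\sqrt{K\log N/B})$ against $N$ policies over $K$ actions.

The surrogate does not appear in this rate. The same order is obtained by
acquiring outcomes uniformly at random, and the matching lower bound uses a
constant surrogate with outcomes of nearly maximal variance. This leaves open
what regret is attainable when the surrogate is useful. There are three
obstacles. The outcome predictor and its uncertainty must be learned from the
acquisitions that they control. Both may be misspecified. Finally, the budget
must be paced without knowing how much uncertainty later rounds will bring.

The Residual-Adaptive Surrogate Bandit (\RASB) handles all three with one
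observable loss, which adds the acquisitions a candidate model would spend to
the variance it would leave. We prove the following.
\begin{itemize}[leftmargin=1.4em]
\item For any library of $M$ predictor--score pairs, \RASB\ has regret
\[
  \widetilde O\!\left[\sqrt{KT\log N}+\Gamma_T\sqrt{\frac{\log N}{B}}
  +\frac TB\left\{K\log N+\sqrt{K\log N\log M}\right\}\right]
\]
with probability $1-\delta$, where $\Gamma_T$ is the cumulative
relevance-weighted residual of the best pair. On the same event its regret is
$O(T\sqrt{K\log(N/\delta)/B})$, with no hidden logarithms
(Theorem~\ref{thm:main}). No assumption is added to the model of
\citet{lee2026}.
\item Each term of the displayed bound is necessary. For
$M\ge\max\{N,300B\}$ this gives the minimax regret at every residual level
$\gamma$, up to logarithmic factors (Corollary~\ref{cor:minimax}). A budget of
order $\gamma^2T+\sqrt{T(K\log N+\log M)}$ suffices for the rate of a learner
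that sees every outcome. The earlier guarantee needs a budget of order $T$.
\item For a prescribed surrogate law and residual profile, the leading term of
the optimal regret is governed by an $L^1$ norm of the residual when acquisition
follows the surrogate, and by an $L^2$ norm when it precedes the surrogate
(Theorems~\ref{thm:profile} and~\ref{thm:main}). Not knowing the residual level
costs a factor $\sqrt{\log T}$ in general (Proposition~\ref{prop:pacing}).
\end{itemize}

The closest work is \citet{lee2026}, from which we take the model, the centered
policy comparisons, and the structure of the policy-update analysis. Sampling in
proportion to residual size goes back to \citet{neyman1934} and underlies active
inference \citep{zrnic2024}. Variation-dependent bounds for label-efficient
bandits use a constant query rate \citep{mitra2019}. Audits that follow a cheap
signal have been analyzed for best-arm identification \citep{ao2026} and for
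regret with a finite dictionary of outcome laws \citep{wu2026}.
Appendix~\ref{app:related} gives a fuller comparison and the sources of our
tools.

\section{Post-Surrogate Acquisition with a Model Library}
\label{sec:problem}

We use the protocol of \citet{lee2026}. The action set is $[K]$, the history
before round $t$ is $\calF_{t-1}$, and we write $U_t=(X_t,A_t)$ and
$Z_t=(U_t,S_t)$. Contexts are arbitrary, and the law of the surrogate is unknown
and may change over time. The outcome $Y_t\in[0,1]$ is revealed when $Q_t=1$.
Acquisition has no effect on later contexts or outcomes, and
\[
  Q_t\perp Y_t\mid(\calF_{t-1},Z_t),
  \qquad
  \E(Y_t\mid\calF_{t-1},U_t)=r^\star(X_t,A_t).
\]
A learner with budget $B\in\{1,\ldots,T\}$ must have $\sum_tQ_t\le B$ surely.
Let $R_T=\sum_t\{\max_ar^\star(X_t,a)-r^\star(X_t,A_t)\}$. For a class $\Pi$ of
$N$ deterministic policies, let $\App_T(\Pi)$ be the smallest value of this sum
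attained by a member of $\Pi$ on the same contexts. The best-in-class regret is
\[
  R_T-\App_T(\Pi)
  =\max_{\pi\in\Pi}\sum_{t=1}^T
  \left[r^\star\{X_t,\pi(X_t)\}-r^\star(X_t,A_t)\right].
\]

A \emph{library} $\calM$ has $M\ge1$ members. Member $f$ supplies a
\emph{bridge} $h_f(Z_t)\in[0,1]$, which predicts $Y_t$, and a \emph{score}
$\sigma_f(Z_t)\in[0,1]$, which predicts the size of the error. Both functions
may be refitted from $\calF_{t-1}$, and we suppress this dependence. The fitted
pair used by \ASB\ is thus a library with $M=1$. The \emph{residual cost} of $f$
at action $a$ is
\begin{equation}
\label{eq:cost}
  m_{t,f}(a)=\frac12\,\E\!\left[\left.\sigma_f(Z_t)
  +\frac{\{Y_t-h_f(Z_t)\}^2}{\sigma_f(Z_t)}\,\right|
  \calF_{t-1},X_t,A_t=a\right]\in[0,\infty],
\end{equation}
with the conventions $0/0=0\cdot\infty=0$.

Let $\tau_{t,f}^2(Z_t)=\E[\{Y_t-h_f(Z_t)\}^2\mid\calF_{t-1},Z_t]$, so that
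$\tau_{t,f}$ is the root-mean-square (RMS) residual of the bridge. The score
minimizing \eqref{eq:cost} is $\tau_{t,f}$, and the minimum is the mean of
$\tau_{t,f}$ over the surrogate. A score within a factor $c$ of $\tau_{t,f}$
raises the cost by at most the factor $c$. We call $f$ \emph{valid at level
$\gamma$} if on every round, whichever action is taken,
\[
  \tau_{t,f}(Z_t)\le\sigma_f(Z_t),
  \qquad
  \E\{\sigma_f(Z_t)\mid\calF_{t-1},U_t\}\le\gamma .
\]
In that case $m_{t,f}(a)\le\gamma$. The level is small when the surrogate
predicts the outcome well, and also when it flags the few rounds that it cannot
predict. Validity defines our minimax class. It is not assumed in
Theorem~\ref{thm:main}.

\section{Residual-Adaptive Surrogate Bandit}

\RASB\ runs in stages, each tuned for twice the regret of the one before. We
describe a round, then the stages, and then the reason for the acquisition rule.
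Given $\delta\in(0,1)$, put
\begin{equation}
\label{eq:logs}
  J=\left\lceil\log_2\frac{2T}{B}\right\rceil,\quad
  L_0=\log\frac{8N}{\delta},\quad
  L=\log\frac{8NJ}{\delta},\quad
  H=\log\frac{8MJ}{\delta}.
\end{equation}
If $B<256KL_0$, our guarantee is trivial, and \RASB\ follows the uniform policy
mixture and requests no outcomes. Otherwise define
\begin{equation}
\label{eq:constants}
\begin{gathered}
  B_0=\frac{B}{16J},\qquad
  \sigma_0=4\sqrt{\frac{H}{B_0}},\qquad
  D=\frac{2}{\sigma_0^2}=\frac{B_0}{8H},\qquad
  \bar\alpha=T\sqrt{\frac{KL_0}{B}},\\
  \alpha_j=2^{j-1}\left\{\sqrt{KTL}+\frac{32KTL}{B}
  +\sigma_0T\sqrt{\frac{KL}{B_0}}\right\}.
\end{gathered}
\end{equation}
Stage $j$ is \emph{adaptive} if $\alpha_j\le\bar\alpha$. It then uses the
parameters
\begin{equation}
\label{eq:adaptive_parameters}
  \eta_j=L/\alpha_j,\qquad
  \varepsilon_j=2K\eta_j,\qquad
  \lambda_j=\sqrt{B_0L}/\alpha_j .
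\end{equation}

\subsection{One round of an adaptive stage}

\paragraph{Action selection and policy disagreement.}
The learner holds distributions $\mu_t$ on $\Pi$ and $\nu_t$ on $\calM$. Having
seen $X_t$, it computes
\begin{equation}
\label{eq:action}
  \bar p_t(a)=\mu_t\{\pi:\pi(X_t)=a\},\quad
  p_t(a)=(1-\varepsilon_j)\bar p_t(a)+\frac{\varepsilon_j}{K},\quad
  b_t(a)=\sqrt{\bar p_t(a)\{1-\bar p_t(a)\}},
\end{equation}
and samples $A_t$ from $p_t$. The \emph{relevance} $b_t(a)$ is the standard
deviation of $\one\{\pi(X_t)=a\}$ under $\mu_t$.

\paragraph{Library averaging and acquisition.}
Once $S_t$ arrives, the scores are floored at $\sigma_0$ and the library is
averaged:
\[
  s_{t,f}=\max\{\sigma_f(Z_t),\sigma_0\},\qquad
  \widehat\sigma_t=\sum_f\nu_t(f)s_{t,f},\qquad
  \widehat h_t=\sum_f\nu_t(f)h_f(Z_t).
\]
The outcome is requested according to $Q_t\sim\Bern(\rho_t)$, where
\begin{equation}
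\label{eq:rho}
  \kappa_t=\min\left\{\frac{\lambda_jb_t(A_t)}{p_t(A_t)},
  \frac1{\widehat\sigma_t}\right\},\qquad
  \rho_t=\max\left\{\frac{2\eta_j}{p_t(A_t)},\,
  \kappa_t\widehat\sigma_t\right\}\in(0,1].
\end{equation}

\paragraph{Policy and library updates.}
The policy update uses augmented inverse-probability feedback
\citep{robins1994}:
\begin{equation}
\label{eq:policy_update}
\begin{gathered}
  \Phi_t=\widehat h_t+\frac{Q_t}{\rho_t}(Y_t-\widehat h_t),\qquad
  G_{t,\pi}=\frac{\one\{\pi(X_t)=A_t\}-\bar p_t(A_t)}{p_t(A_t)}\,\Phi_t,\\
  \mu_{t+1}(\pi)\propto\mu_t(\pi)/(1-\eta_jG_{t,\pi}).
\end{gathered}
\end{equation}
The library update is
\begin{equation}
\label{eq:library_update}
  \ell_t(f)=\kappa_t\left[s_{t,f}
  +\frac{Q_t}{\rho_t}\frac{\{Y_t-h_f(Z_t)\}^2}{s_{t,f}}\right],\qquad
  \nu_{t+1}(f)\propto\nu_t(f)e^{-\ell_t(f)/D}.
\end{equation}
Write $\bar\ell_t=\sum_f\nu_t(f)\ell_t(f)$.

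\subsection{Stages and the hard budget}

Every stage begins with uniform $\mu_t$ and $\nu_t$. An adaptive stage
\emph{closes} after the first round at which its sum of $\bar\ell_t$ reaches
$B_0$. The first stage with $\alpha_j>\bar\alpha$ is the \emph{fallback stage}
and never closes. It ignores the library and runs \eqref{eq:action} and
\eqref{eq:policy_update} with
\begin{equation}
\label{eq:fallback}
  \eta_j=\frac{L_0}{4\bar\alpha},\qquad
  \varepsilon_j=\frac{8\bar\alpha}{T},\qquad
  \widehat h_t=0,\qquad
  \rho_t=\bar\rho:=\frac{B}{16T}.
\end{equation}
A request made after $B$ acquisitions is refused, and all weights are frozen
from then on. If the unspent budget ever equals the number of rounds left, all
remaining outcomes are acquired, and those not requested are discarded unread.
The learner therefore acquires exactly $B$ outcomes. The discarded ones play no
role, and in the analysis of \RASB\ the symbol $Q_t$ denotes a request.

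\begin{algorithm}[H]
\caption{Residual-Adaptive Surrogate Bandit (\RASB), for $B\ge256KL_0$}
\small
\begin{algorithmic}[1]
\REQUIRE $T$, $B$, $\delta$, policy class $\Pi$, library $\calM$.
\STATE \textbf{Initialize:} $j=1$, with $\mu_1$ and $\nu_1$ uniform.
\FOR{$t=1,\ldots,T$}
  \STATE \textbf{Act:} see $X_t$, sample $A_t$ by \eqref{eq:action}, and see
  $S_t$.
  \STATE \textbf{Request:} take $\rho_t$ from \eqref{eq:rho} if
  $\alpha_j\le\bar\alpha$, and from \eqref{eq:fallback} otherwise. Sample $Q_t$
  and apply the two budget rules.
  \STATE \textbf{Update policies:} apply \eqref{eq:policy_update}.
  \IF{$\alpha_j\le\bar\alpha$}
    \STATE \textbf{Update library:} apply \eqref{eq:library_update}.
    \STATE \textbf{Pace:} if the stage sum of $\bar\ell_t$ is at least $B_0$,
    increase $j$ and reset $\mu_{t+1},\nu_{t+1}$ to uniform.
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

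A round takes $O(N+M+K)$ operations and model evaluations. No model of the
surrogate law is needed.

\subsection{Acquisition structure: one loss for cost and variance}

The following calculation motivates \eqref{eq:rho} and is not used in the
proofs. Suppose the residual RMS $\tau(a,s)$ were known, and let
$q(a,s)=p_t(a)\rho(a,s)$. The expected number of acquisitions in the round is
$\sum_a\E q(a,S)$, where each expectation uses the surrogate law of action $a$.
The part of $\sum_\pi\mu_t(\pi)\E G_{t,\pi}^2$ that depends on $\rho$ is
$\sum_ab_t^2(a)\E\{\tau^2(a,S)/q(a,S)\}$. By Cauchy--Schwarz, the product of the
two is at least $\{\sum_ab_t(a)\E\tau(a,S)\}^2$, with equality when
$q\propto b_t\tau$. Rule \eqref{eq:rho} has this shape, with a floor and a cap.

The two terms of $\ell_t(f)$ measure these two quantities for member $f$ on a
common scale. Since $(h,s)\mapsto(y-h)^2/s$ is convex, $\bar\ell_t$ controls both
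the spending and the realized variance of the averaged model. One stopping rule
therefore protects the budget and the policy update, even if every member is
wrong.

We need the cumulative loss only up to a constant factor. Exponential weights
achieves this at an additive cost of order $\sigma_0^{-2}\log M$, which the
budget can absorb once $\sigma_0$ is about $\sqrt{\log M/B}$. For this reason
$\log M$ enters the regret through a term of order $T/B$ and does not multiply
the residual term.

\section{Acquisition Before and After the Surrogate: Two Residual Norms}
\label{sec:timing}

We first determine how much regret a given residual profile forces. Following
\citet{lee2026}, a learner is PRE if it chooses $Q_t$ without using $S_t$, and
POST if it is unrestricted. For each action $a$, fix any surrogate law
$\mathsf S_a$ and any measurable function $\tau(a,\cdot)$ with values in
$[0,1/2]$. Define vectors in $\mathbb R^K$ by
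\[
  \mpost_a=\E_{S\sim\mathsf S_a}\tau(a,S),\qquad
  \mpre_a=\{\E_{S\sim\mathsf S_a}\tau^2(a,S)\}^{1/2}.
\]

\begin{theorem}[Lower bounds for a prescribed residual profile]
\label{thm:profile}
Let $K\ge2$ and $d\ge1$ be integers with $K^d\le N$ and $Kd\le B\le T$. There are
a class of at most $N$ policies and a finite family of environments $\mathsf e$
with i.i.d.\ contexts, $\App_T(\Pi)=0$, $S_t\sim\mathsf S_{A_t}$, and
$|Y_t-1/2|=\tau(A_t,S_t)$, such that under budget $B$,
\begin{align*}
  \max_{\mathsf e}\E_{\mathsf e}R_T
  &\ge\frac{T}{48}\|\mpost\|_2\sqrt{d/B}
  &&\text{for every POST learner},\\
  \max_{\mathsf e}\E_{\mathsf e}R_T
  &\ge\frac{T}{48}\min\left\{\|\mpre\|_2\sqrt{d/B},\ \|\mpre\|_2^2/K\right\}
  &&\text{for every PRE learner}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:main} below attains both norms. Use a one-member library with
bridge $1/2$. The score $\tau(a,s)$ has residual cost $\mpost$. The score
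$\mpre_a$ has residual cost $\mpre$ and makes \RASB\ a PRE learner. Suppose
$N\ge K$, $B\ge K\log_2N$, and
$\|\mpost\|_2\ge\sqrt{KB/T}+K\sqrt{\log N/B}$. Taking
$d=\lfloor\log N/\log K\rfloor$, the optimal POST and PRE regrets on this family
are
\[
  T\|\mpost\|_2\sqrt{\log N/B}
  \qquad\text{and}\qquad
  T\|\mpre\|_2\sqrt{\log N/B},
\]
up to factors polylogarithmic in $T$.

\citet{lee2026} found the analogous $L^1$ and $L^2$ quantities for the variance
of one fixed comparison, and proved a regret separation on a two-action family.
The rates above carry the comparison over to regret for every profile in the
stated range. For example, with $K=N=2$, $S\sim\Bern(q)$, and $\tau=S/2$, they
are $qT/\sqrt B$ and $\sqrt q\,T/\sqrt B$.

\section{Residual-Adaptive Regret under the Hard Budget}

We state the upper bound first, then show that its remaining terms are needed.

\subsection{The Regret Guarantee}

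Define the cumulative relevance-weighted residual of the best member by
\begin{equation}
\label{eq:Gamma}
  \Gamma_T=\min_{f\in\calM}\sum_{t=1}^T\sum_{a=1}^Kb_t(a)m_{t,f}(a)
  \ \le\
  \overline\Gamma_T:=\min_{f\in\calM}\sum_{t=1}^T\|m_{t,f}\|_2 .
\end{equation}
The inequality holds because $\sum_ab_t^2(a)\le1$. Rounds on which all policies
agree add nothing to $\Gamma_T$. If some member is valid at level $\gamma$, then
$\overline\Gamma_T\le\gamma T\sqrt K$.

\begin{theorem}[Residual-adaptive best-in-class regret]
\label{thm:main}
There is a universal constant $C$ with the following property. For every
environment of Section~\ref{sec:problem}, policy class, library, budget
$B\in\{1,\ldots,T\}$, and $\delta\in(0,1)$, \RASB\ acquires exactly $B$ outcomes
and, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
  R_T-\App_T(\Pi)\le C\min\left\{T\sqrt{\frac{KL_0}{B}},\ \
  \sqrt{KTL}+\Gamma_T\sqrt{\frac{JL}{B}}
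  +\frac TB\left(KL+J\sqrt{KLH}\right)\right\},
\end{equation}
where $J,L_0,L,H$ are given by \eqref{eq:logs}.
\end{theorem}

The first branch implies the rate in Theorem~3 of \citet{lee2026}. Their proof
has leading term $T\sqrt{K\log(12NT/\delta)\log(8T)/B}$, so both logarithms of
$T$ are removed. The main improvement is the second branch, which can be smaller
by a power of $T$. For fixed $K$ and $N$, $M$ polynomial in $T$,
$B\asymp\sqrt T$, and a member valid at level $T^{-1/4}$, the bound falls from
$\widetilde O(T^{3/4})$ to $\widetilde O(T^{1/2})$.

The relevance weights in $\Gamma_T$ give a further gain when the policy mixture
concentrates.

\begin{corollary}[Regret under an action gap]
\label{cor:gap}
Suppose some $\pi^\star\in\Pi$ and $\Delta>0$ satisfy
$r^\star\{X_t,\pi^\star(X_t)\}\ge r^\star(X_t,a)+\Delta$ for all $t$ and all
$a\ne\pi^\star(X_t)$. Then, with a larger universal $C$, \eqref{eq:main} holds
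with $\Gamma_T\sqrt{JL/B}$ replaced by
\[
  \frac{JL}{B\Delta}\min_{f\in\calM}\sum_{t=1}^T\|m_{t,f}\|_2^2 .
\]
\end{corollary}

The learner is unchanged and does not know $\Delta$. Even the constant pair
$h=\sigma=1/2$ then yields $\widetilde O\{\sqrt{KT\log N}+KT\log N/(B\Delta)\}$
for arbitrary contexts.

\subsection{The Cost of Learning the Library and the Minimax Rate}

The terms of order $T/B$ remain even when one member predicts every outcome
without error.

\begin{theorem}[Lower bound with an exact bridge in the library]
\label{thm:library}
Let $K\ge2$, $M\ge300B$, and $k=\lfloor\log M/\log(300B)\rfloor$. Let $d$ be an
integer with $1\le d\le k$, $K^d\le N$, and $Kd\le B\le T$. There are a class of
at most $N$ policies, a library of at most $M$ fixed pairs, and a finite family
of environments with the following properties. Each environment has i.i.d.\
contexts, $\App_T(\Pi)=0$, and a member valid at level $0$. Every learner with
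budget $B$ satisfies, for a universal $c>0$,
\[
  \max_{\mathsf e}\E_{\mathsf e}R_T
  \ge c\,\frac TB\left\{Kd+\sqrt{Kd\min(k,B)}\right\}.
\]
\end{theorem}

Define the minimax regret at level $\gamma$ by
\[
  \mathfrak R(\gamma)=\sup_{|\Pi|\le N,\ |\calM|\le M}\ \inf_{\mathcal L}\
  \sup_{\mathsf e}\ \E_{\mathsf e}\{R_T-\App_T(\Pi)\}.
\]
Here the library consists of fixed pairs, $\mathcal L$ ranges over learners with
budget $B$, and $\mathsf e$ ranges over environments in which some member is
valid at level $\gamma$.

\begin{corollary}[Minimax regret]
\label{cor:minimax}
Let $2\le K\le N$, $K\log_2N\le B\le T$, $M\ge\max\{N,300B\}$, and
$\gamma\in[0,1]$. Up to factors polylogarithmic in $T$,
\begin{equation}
\label{eq:minimax}
  \mathfrak R(\gamma)\asymp T\sqrt{\frac{K\log N}{B}}\,
  \min\left\{1,\ \gamma+\sqrt{\frac BT}
  +\sqrt{\frac{K\log N+\log M}{B}}\right\}.
\end{equation}
\RASB\ attains the upper bound for every $M\ge1$ without knowing $\gamma$. For
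every $M\ge1$, the lower bound holds with the last square root omitted.
\end{corollary}

Under these conditions, and up to logarithmic factors, the smallest budget
compatible with regret $\sqrt{KT\log N}$ is
\[
  \min\left\{T,\ \gamma^2T+\sqrt{T(K\log N+\log M)}\right\}.
\]

The upper bound extends to infinite libraries by covering. Suppose $(h,\sigma)$
is valid at level $\gamma$, and $(h',\sigma')$ is uniformly within $\epsilon$ of
it. By Minkowski's inequality, $(h',\min\{1,\sigma'+2\epsilon\})$ is valid at
level $\gamma+3\epsilon$. For a class with uniform metric entropy
$O(\epsilon^{-p})$, the term $\sqrt{\log M/B}$ in the upper bound may therefore
be replaced by $B^{-1/(2+p)}$.

\subsection{The Cost of Pacing}

The factor $\sqrt J$ in \eqref{eq:main} comes from dividing the budget among
stages. A learner that does not know the future residuals must pay such a
factor.

\begin{proposition}[Unknown residual level]
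\label{prop:pacing}
Let $1\le J_0\le B\le T$ be integers. There is a problem with $K=N=2$ and $M=1$
in which, for every learner with budget $B$, some environment has
$\App_T(\Pi)=0$, deterministic $\overline\Gamma_T\ge2^{-J_0-1}T/J_0$, and
\[
  \Pr\left\{R_T\ge\overline\Gamma_T\sqrt{J_0/B}\,/23\right\}\ge1/4 .
\]
\end{proposition}

Take $B=\lceil\sqrt T\rceil$, $J_0=\lceil(\log_2T)/8\rceil\asymp J$, and a fixed
$\delta<1/4$. Then $\overline\Gamma_T/\sqrt B\ge T^{5/8-o(1)}$, while the other
terms in the second branch of \eqref{eq:main} are $\widetilde O(\sqrt T)$. In
this regime the coefficient $\sqrt{JL}$ is optimal up to a factor
$O(\sqrt{\log\log T})$.

\section{Discussion}

Equation~\eqref{eq:minimax} separates three sources of regret. Bandit feedback
costs $\sqrt{KT\log N}$ even if the surrogate equals the outcome. Uncertainty
left after the surrogate costs $\gamma T\sqrt{K\log N/B}$. Finding out which
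model to trust costs a term of order $T/B$. The earlier rate corresponds to
$\gamma\asymp1$.

Some questions remain. We do not determine the optimal $T/B$ term for libraries
smaller than $\max\{N,300B\}$. The upper and lower bounds differ by logarithmic
factors, including the $\sqrt{\log K}$ gap present in \citet{lee2026}. Our bound
also retains $\sqrt{KTL}$, so it does not reproduce the bounded regret of the
special strategy that they construct for their two-action family. Finally, the
constants were chosen for short proofs, and we report no experiments.

\clearpage
\appendix

\section{Regret Analysis}

Section~\ref{app:stage} shows that an adaptive stage $j$ incurs regret
$O(\alpha_j)$ whatever the library. Section~\ref{app:library} shows that it can
close only if $\alpha_j$ is at most a constant times the second branch of
\eqref{eq:main}. Section~\ref{app:budget} verifies the budget, and
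Section~\ref{app:main} combines these facts.

\subsection{Preliminaries}

If $B<256KL_0$, both branches of the minimum in \eqref{eq:main} exceed $T/256$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} then follow from $R_T\le T$.
Assume from now on that $B\ge256KL_0$, so that $\bar\alpha\le T/16$.

We analyze the process in which no request is refused. It coincides with \RASB\
on the event that it makes at most $B$ requests, and Lemma~\ref{lem:budget}
bounds the probability of the complement.

Let $I_j$ be the set of rounds in stage $j$, possibly empty. The event
$\{t\in I_j\}$ belongs to $\calF_{t-1}$, and the parameters of stage $j$ are
deterministic. Write $\E_t=\E(\cdot\mid\calF_{t-1},X_t)$ and
\[
  g_{t,\pi}=r^\star\{X_t,\pi(X_t)\}-\sum_a\bar p_t(a)r^\star(X_t,a),\qquad
  \xi_t=\frac{b_t^2(A_t)}{p_t^2(A_t)},\qquad
  v_t=\xi_t\Phi_t^2 .
\]

\paragraph{Parameter ranges.}
If stage $j$ is adaptive, then $2^{j-1}\sqrt{KTL}\le\bar\alpha$. This gives
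$2^{j-1}\le\sqrt{T/B}$, so there are at most $J$ adaptive stages. In the same
case $\sigma_0T\sqrt{KL/B_0}\le\bar\alpha$, which gives $\sigma_0\le1$. The first
two terms of $\alpha_j$ give
\begin{equation}
\label{eq:ranges}
  \eta_jKT\le\alpha_j,\qquad 4L\le\alpha_j,\qquad
  \varepsilon_j\le B/(16T).
\end{equation}
In the fallback stage, $\varepsilon_j=2K\eta_j/\bar\rho\le1/2$. In every stage we
therefore have $b_t^2(a)\le\bar p_t(a)\le2p_t(a)$, and
\begin{equation}
\label{eq:support}
  p_t(A_t)\rho_t\ge2\eta_j,\qquad
  \xi_t\le2/p_t(A_t)\le2K/\varepsilon_j,\qquad
  \E_t\xi_t\le2K .
\end{equation}

On adaptive rounds, $s_{t,f}$ and $\widehat\sigma_t$ lie in $[\sigma_0,1]$, and
$\kappa_t\le\kappa_t/\rho_t\le1/\widehat\sigma_t$. Hence
$0\le\ell_t(f)\le\sigma_0^{-1}+\sigma_0^{-2}\le D$. Since $D\le B_0$, the closing
rule ensures that on every path, for every adaptive stage,
\begin{equation}
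\label{eq:stage_total}
  \sum_{t\in I_j}\bar\ell_t\le2B_0 .
\end{equation}

We use the following standard inequality several times.

\begin{lemma}[Sums of bounded nonnegative variables]
\label{lem:concentration}
Let $V_t\in[0,c]$ be adapted to a filtration $(\calG_t)$. For $x>0$, with
probability at least $1-e^{-x}$,
$\sum_{t=1}^TV_t\le2\sum_{t=1}^T\E(V_t\mid\calG_{t-1})+cx$.
\end{lemma}

\begin{proof}
Because $e^y\le1+2y$ on $[0,1]$, the process
$\exp[\sum_{i\le t}\{V_i-2\E(V_i\mid\calG_{i-1})\}/c]$ is a supermartingale.
Apply Markov's inequality at time $T$.
\end{proof}

Unless stated otherwise, $\calG_{t-1}$ is generated by $\calF_{t-1}$ and $X_t$.
To sum over one stage, we multiply $V_t$ by $\one\{t\in I_j\}$.

\subsection{Regret within a stage}
\label{app:stage}

The next proof follows the cancellation argument of
\citet[Appendix~C.2]{lee2026}, with the multiplier $(1-y)^{-1}$ in place of their
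$e^{y+y^2}$.

\begin{lemma}[Policy update]
\label{lem:policy}
Fix a stage $j$ and $x\ge\log N$. With probability at least $1-Ne^{-x}$,
\[
  \max_{\pi\in\Pi}\sum_{t\in I_j}g_{t,\pi}
  \le\frac{2x}{\eta_j}+2\eta_j\sum_{t\in I_j}v_t .
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_j$. Since $Y_t,\widehat h_t\in[0,1]$, we have
$|\Phi_t|\le1/\rho_t$. Thus $|\eta G_{t,\pi}|\le1/2$ by \eqref{eq:support}, and
the update is well defined.

\emph{Potential.}
By \eqref{eq:action}, $\sum_\pi\mu_t(\pi)G_{t,\pi}=0$ and
$\sum_\pi\mu_t(\pi)G_{t,\pi}^2=v_t$. For $y\le1/2$ we have
$(1-y)^{-1}\le1+y+2y^2$, so the normalizing constant in
\eqref{eq:policy_update} is at most $1+2\eta^2v_t$. A policy begins the stage
with mass $1/N$ and has mass at most one after the last update. Therefore
\[
  -\sum_{t\in I_j}\log(1-\eta G_{t,\pi})
  \le\log N+2\eta^2\sum_{t\in I_j}v_t .
\]

\emph{Comparator.}
Conditional independence of $Q_t$ and $Y_t$ gives
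$\E(\Phi_t\mid\calF_{t-1},U_t)=r^\star(X_t,A_t)$, and hence
$\E_tG_{t,\pi}=g_{t,\pi}$. It follows that
\[
  \E_t\{(1-\eta G_{t,\pi})e^{\eta g_{t,\pi}}\}
  =(1-\eta g_{t,\pi})e^{\eta g_{t,\pi}}\le1 .
\]
The running product of $(1-\eta G_{t,\pi})e^{\eta g_{t,\pi}}$ over $t\in I_j$ is
thus a nonnegative supermartingale. By Markov's inequality and a union bound,
with probability at least $1-Ne^{-x}$ every $\pi$ satisfies
$\eta\sum_{t\in I_j}g_{t,\pi}\le x-\sum_{t\in I_j}\log(1-\eta G_{t,\pi})$.
Combine this with the potential bound.
\end{proof}

\begin{lemma}[Stage regret]
\label{lem:stage}
With probability at least $1-\delta/2$, for every $\pi\in\Pi$, the sum
$\sum_{t\in I_j}g_{t,\pi}$ is at most $27\alpha_j$ in every adaptive stage and at
most $42\bar\alpha$ in the fallback stage.
\end{lemma}

\begin{proof}
\emph{The library loss controls the variance.}
We claim that on every round of an adaptive stage $j$,
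\begin{equation}
\label{eq:variance}
  v_t\le2\xi_t+2\bar\ell_t/\lambda_j^2 .
\end{equation}
If $\rho_t=1$, then $\Phi_t=Y_t$ and $v_t\le\xi_t$. If $\rho_t<1$, the cap in
\eqref{eq:rho} is inactive, so $\xi_t=\kappa_t^2/\lambda_j^2$. Using
$\Phi_t^2\le2+2Q_t(Y_t-\widehat h_t)^2/\rho_t^2$ and
$\kappa_t/\rho_t\le1/\widehat\sigma_t$, we obtain
\[
  v_t\le2\xi_t+\frac{2}{\lambda_j^2}\,\frac{\kappa_tQ_t}{\rho_t}\,
  \frac{(Y_t-\widehat h_t)^2}{\widehat\sigma_t}.
\]
Cauchy--Schwarz gives
$(Y_t-\widehat h_t)^2\le
\widehat\sigma_t\sum_f\nu_t(f)\{Y_t-h_f(Z_t)\}^2/s_{t,f}$, which proves
\eqref{eq:variance}.

\emph{Adaptive stages.}
By \eqref{eq:support}, $\xi_t\le1/\eta_j$. Lemma~\ref{lem:concentration} gives
$\sum_{t\in I_j}\xi_t\le4KT+L/\eta_j$ except with probability $e^{-L}$. Apply
Lemma~\ref{lem:policy} with $x=L$, then \eqref{eq:variance} and
\eqref{eq:stage_total}:
\[
  \sum_{t\in I_j}g_{t,\pi}
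  \le\frac{2L}{\eta_j}+16\eta_jKT+4L+\frac{8\eta_jB_0}{\lambda_j^2}
  \le(2+16+1+8)\alpha_j .
\]
The last step uses \eqref{eq:adaptive_parameters} and \eqref{eq:ranges}. Over
all adaptive stages, the failure probability is at most
$J(N+1)e^{-L}\le\delta/4$.

\emph{Fallback stage.}
Here $v_t=\xi_tQ_tY_t^2/\bar\rho^2$. By \eqref{eq:support},
$v_t\le1/(\eta_j\bar\rho)$ and $\E_tv_t\le2K/\bar\rho$.
Lemmas~\ref{lem:concentration} and~\ref{lem:policy} with $x=L_0$ give
\[
  \sum_{t\in I_j}g_{t,\pi}
  \le\frac{2L_0}{\eta_j}+\frac{8\eta_jKT}{\bar\rho}+\frac{2L_0}{\bar\rho}
  =8\bar\alpha+32\bar\alpha+\frac{32\bar\alpha^2}{KT}\le42\bar\alpha,
\]
except with probability $(N+1)e^{-L_0}\le\delta/4$.
\end{proof}

\subsection{When a stage can close}
\label{app:library}

\begin{lemma}[Library update]
\label{lem:close}
Let $\alpha_\star=64\Gamma_T\sqrt{JL/B}+8\alpha_1$. With probability at least
$1-\delta/8$, every stage $j$ that closes has $\alpha_j\le\alpha_\star$.
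\end{lemma}

\begin{proof}
\emph{Comparison with each member.}
Fix an adaptive stage $j$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the normalizing
constant in \eqref{eq:library_update} is at most $\exp\{-\bar\ell_t/(2D)\}$. Each
member starts with mass $1/M$, so
\[
  \sum_{t\in I_j}\bar\ell_t\le2\sum_{t\in I_j}\ell_t(f)+2D\log M
  \qquad\text{for all }f .
\]
Apply Lemma~\ref{lem:concentration} to $\ell_t(f)$ with $x=H$. Except with
probability $JMe^{-H}=\delta/8$, all adaptive $j$ and all $f$ satisfy
\begin{equation}
\label{eq:oracle}
  \sum_{t\in I_j}\bar\ell_t\le4\sum_{t\in I_j}\E_t\ell_t(f)+4DH
  =4\sum_{t\in I_j}\E_t\ell_t(f)+B_0/2 .
\end{equation}

\emph{Expected loss of a member.}
The variables $\kappa_t,\rho_t,s_{t,f}$ are determined by $(\calF_{t-1},Z_t)$,
and $Q_t/\rho_t$ has mean one given $(\calF_{t-1},Z_t,Y_t)$. Moreover,
$\kappa_t\le\lambda_jb_t(A_t)/p_t(A_t)$ and
$\sigma_f(Z_t)\le s_{t,f}\le\sigma_f(Z_t)+\sigma_0$. Averaging over
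$A_t\sim p_t$ gives
\[
  \E_t\ell_t(f)\le\lambda_j\sum_ab_t(a)\{2m_{t,f}(a)+\sigma_0\}.
\]
All terms are nonnegative, and $\sum_ab_t(a)\le\sqrt K$. Since
\eqref{eq:oracle} holds for all $f$ at once, we may take the member attaining
$\Gamma_T$. If stage $j$ closes, the left side of \eqref{eq:oracle} is at least
$B_0$, so
\[
  B_0/2\le4\lambda_j(2\Gamma_T+\sigma_0T\sqrt K).
\]
Substituting $\lambda_j=\sqrt{B_0L}/\alpha_j$ yields
$\alpha_j\le16\Gamma_T\sqrt{L/B_0}+8\sigma_0T\sqrt{KL/B_0}\le\alpha_\star$.
\end{proof}

\subsection{Budget verification}
\label{app:budget}

\begin{lemma}[Number of requests]
\label{lem:budget}
With probability at least $1-\delta/4$, $\sum_{t=1}^TQ_t\le B$.
\end{lemma}

\begin{proof}
Put $\rho_t^0=2\eta_j/p_t(A_t)$ in an adaptive stage $j$, and
$\rho_t^0=\bar\rho$ in the fallback stage. Then $\rho_t^0\in[0,1]$, and
$\E_t\rho_t^0\le B/(16T)$ by \eqref{eq:ranges} and \eqref{eq:fallback}.
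Lemma~\ref{lem:concentration} gives $\sum_t\rho_t^0\le B/8+L_0$ except with
probability $e^{-L_0}$.

On adaptive rounds,
$\rho_t\le\rho_t^0+\kappa_t\widehat\sigma_t\le\rho_t^0+\bar\ell_t$. By
\eqref{eq:stage_total}, $\sum_t\rho_t\le B/8+L_0+2JB_0=B/4+L_0$. Now apply
Lemma~\ref{lem:concentration} to $Q_t$, with $\calG_{t-1}$ generated by
$\calF_{t-1}$ and $Z_t$. Except with a further probability $e^{-L_0}$,
\[
  \sum_tQ_t\le2\sum_t\rho_t+L_0\le B/2+3L_0\le B .
\]
Finally, $2e^{-L_0}\le\delta/4$.
\end{proof}

\subsection{Proof of the regret guarantee}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The good event.}
By the Hoeffding--Azuma inequality, with probability at least
$1-e^{-L_0}\ge1-\delta/8$,
\[
  \sum_{t=1}^T\Big\{\sum_ap_t(a)r^\star(X_t,a)-r^\star(X_t,A_t)\Big\}
  \le\sqrt{TL_0/2}.
\]
Intersect this event with those of Lemmas~\ref{lem:stage}, \ref{lem:close},
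and~\ref{lem:budget}. The intersection has probability at least $1-\delta$, and
on it the analyzed process is \RASB.

\emph{Summing over stages.}
Let $\Lambda=\min\{\bar\alpha,2\alpha_\star\}$. Every stage that begins has
$\alpha_j\le2\alpha_\star$. For $j=1$ this holds by definition, and for $j>1$ it
holds because stage $j-1$ closed. Each adaptive stage that begins therefore has
$\alpha_j\le\Lambda$, and these values sum to at most $2\Lambda$. If the fallback
stage begins, then $\bar\alpha<\alpha_j\le2\alpha_\star$, so
$\bar\alpha=\Lambda$. Lemma~\ref{lem:stage} gives
\begin{equation}
\label{eq:mixture_regret}
  \max_\pi\sum_{t=1}^Tg_{t,\pi}\le54\Lambda+42\Lambda=96\Lambda .
\end{equation}

\emph{From the mixture to the actions.}
Sampling from $p_t$ rather than $\bar p_t$ loses at most $\varepsilon_j$ per
round. We have $\varepsilon_jT\le2\alpha_j$ in an adaptive stage and
$\varepsilon_jT=8\bar\alpha$ in the fallback stage, for a total of at most
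$12\Lambda$. Also $\sqrt{TL_0/2}\le\Lambda$. Hence
$R_T-\App_T(\Pi)\le109\Lambda$. Since
\[
  \alpha_1=\sqrt{KTL}+\frac TB\left(32KL+64J\sqrt{KLH}\right),
\]
this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Work on the same event. Let $x=\Gamma_T\sqrt{JL/B}$, and let $y$ be the quantity
displayed in the corollary. We may assume $y<\infty$, which implies $x<\infty$.
The gap condition gives
\[
  \sum_ab_t^2(a)=1-\sum_a\bar p_t^2(a)
  \le2[1-\bar p_t\{\pi^\star(X_t)\}]\le2g_{t,\pi^\star}/\Delta .
\]
Cauchy--Schwarz in \eqref{eq:Gamma}, followed by \eqref{eq:mixture_regret}, gives
\[
  x^2\le2y\sum_tg_{t,\pi^\star}\le384\,y\,(64x+8\alpha_1).
\]
Thus either $x\le\alpha_1$ or $x\le384\cdot72\,y$. Substitute into
\eqref{eq:main}.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{A common reduction}
\label{app:reduction}

In Theorems~\ref{thm:profile} and~\ref{thm:library}, contexts are i.i.d.\ uniform
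on $[d]$, and $\Pi$ consists of all $K^d$ maps $[d]\to[K]$. Hence
$\App_T(\Pi)=0$. We bound the average regret under a prior, which is at most the
maximum regret.

The \emph{transcript} consists of the learner's random seed and
$(X_t,A_t,S_t,Q_t,Q_tY_t)_{t\le T}$. Let $A_t(x)$ be the action the learner would
take in round $t$ at context $x$, given its seed and its past observations. Put
$u_x(a)=T^{-1}\sum_t\one\{A_t(x)=a\}$. This is a function of the transcript, and
$\sum_au_x(a)=1$. Since $X_t$ is independent of the past, in every environment
\begin{equation}
\label{eq:decomposition}
  \E R_T=\frac Td\sum_{x=1}^d\sum_{a=1}^K
  \Big\{\max_{a'}r^\star(x,a')-r^\star(x,a)\Big\}\E u_x(a).
\end{equation}

Both priors have independent coordinates $\Theta_1,\ldots,\Theta_d$ with
$\Pr(\Theta_x=0)=1/2$, as in the lower bound of \citet{lee2026}. For fixed $x$
and fixed values of the other coordinates, let $P_\vartheta$ and $\E_\vartheta$
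refer to the law of the transcript given $\Theta_x=\vartheta$. Let $\Av$ denote
the average over uniform $x$ and over the prior on the other coordinates. Let
$n_{x,a}$ count the acquisitions with $(X_t,A_t)=(x,a)$. Since
$\E(n_{x,a}\mid\Theta_x=0)\le2\E n_{x,a}$, the budget gives
\begin{equation}
\label{eq:null_budget}
  \Av\sum_a\E_0n_{x,a}\le2B/d .
\end{equation}
We use Pinsker's inequality in the form
$|\E_P\phi-\E_{P'}\phi|\le\sqrt{\KL(P\|P')/2}$ for $\phi\in[0,1]$.

\subsection{Prescribed residual profiles}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Perturbations.}
Write $m$ for $\mpost$ or $\mpre$, according to the case. We may assume
$m\ne0$. In the POST case set
\[
  \Delta=\tfrac16\|m\|_2\sqrt{d/B},\qquad
  \mathcal I=\{a:m_a\ge2\Delta\},\qquad
  \theta_a(s)=\Delta/m_a .
\]
In the PRE case set
\[
  \Delta=\tfrac16\min\left\{\|m\|_2\sqrt{d/B},\ \|m\|_2^2/K\right\},\qquad
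  \mathcal I=\{a:m_a^2\ge\Delta\},\qquad
  \theta_a(s)=\Delta\tau(a,s)/m_a^2 .
\]
In both cases, for $a\in\mathcal I$ and $S\sim\mathsf S_a$,
\[
  0\le\theta_a\le1/2,\qquad
  \E\{\theta_a(S)\tau(a,S)\}=\Delta,\qquad
  \E\theta_a^2(S)=\Delta^2/m_a^2 .
\]
The sum of $m_a^2$ over $a\notin\mathcal I$ is at most
$4K\Delta^2\le\|m\|_2^2/9$ in the first case, because $Kd\le B$. It is at most
$K\Delta\le\|m\|_2^2/6$ in the second. Hence
$V:=\sum_{a\in\mathcal I}m_a^2\ge\|m\|_2^2/2$. Put $\omega_a=m_a^2/V$ for
$a\in\mathcal I$.

\emph{Environments.}
For $a\in\mathcal I$, let $\Theta_x$ equal each of $(a,+)$ and $(a,-)$ with
probability $\omega_a/4$. In each round draw a fresh $S_t\sim\mathsf S_{A_t}$ and
a fresh sign $\zeta_t\in\{-1,1\}$, and set $Y_t=1/2+\tau(A_t,S_t)\zeta_t$. The
sign has conditional mean $\pm\theta_{A_t}(S_t)$ if $\Theta_{X_t}=(A_t,\pm)$, and
is fair otherwise. Under $\Theta_x=(a,\pm)$, action $a$ has mean $1/2\pm\Delta$
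at context $x$, and all other actions have mean $1/2$. By
\eqref{eq:decomposition}, the average regret equals
\begin{equation}
\label{eq:bayes}
  \frac{T\Delta}{4}\Av\sum_{a\in\mathcal I}\omega_a
  \left\{1-\E_{(a,+)}u_x(a)+\E_{(a,-)}u_x(a)\right\}.
\end{equation}

\emph{Information.}
The divergence from a fair sign to a sign with mean $\theta\in[-1/2,1/2]$ is
$-\frac12\log(1-\theta^2)\le\theta^2$. The chain rule gives
\[
  \KL(P_0\|P_{(a,\pm)})
  \le\E_0\sum_tQ_t\one\{X_t=x,A_t=a\}\theta_a^2(S_t)
  =\frac{\Delta^2}{m_a^2}\E_0n_{x,a}.
\]
For POST, the equality holds because $\theta_a$ is constant. For PRE, it holds
because $S_t$ is independent of $Q_t$ given the past and $U_t$.

Apply Pinsker's inequality to both signs, then Jensen's inequality and
\eqref{eq:null_budget}:
\[
  \Av\sum_{a\in\mathcal I}\omega_a\{\E_{(a,+)}u_x(a)-\E_{(a,-)}u_x(a)\}
  \le\Av\sum_{a\in\mathcal I}\omega_a
  \sqrt{\frac{2\Delta^2\E_0n_{x,a}}{m_a^2}}
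  \le\Delta\sqrt{\frac{4B}{dV}}\le\frac{\sqrt8}{6}<\frac12 .
\]
Thus \eqref{eq:bayes} is at least $T\Delta/8$, which is the claim in both cases.
\end{proof}

\subsection{An exact bridge hidden in the library}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
\emph{Library.}
Let $z=\lceil256B/(Kd)\rceil\le257B/(Kd)$. The surrogates are i.i.d.\ uniform on
$[z]$, independently of contexts and actions. The library consists of all tables
$h:[d]\times[K]\times[z]\to\{0,1\}$ with at most $k$ ones, each with score zero.
Its size is at most $(Kdz+1)^k\le(300B)^k\le M$. In environment $h$ we set
$Y_t=h(Z_t)$, so that member $h$ is valid at level $0$.

\emph{Prior.}
Put
\[
  \beta=\max\left\{1,\left\lfloor\sqrt{\min(k,B)/(Kd)}\right\rfloor\right\}
  \ge\frac13\left\{1+\sqrt{\min(k,B)/(Kd)}\right\},
\]
and note that $4\beta^2\le z$. Let $\Theta_x=a$ with probability $1/(2K)$ for
each $a\in[K]$. Given $\Theta$, draw the rows $h(x,a,\cdot)$ independently. A row
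has exactly $\beta^2$ ones if $\Theta_x=a$, and exactly $\beta^2-\beta$ ones
otherwise, at uniformly random positions.

The table has at most $d\le k$ ones if $\beta=1$, and at most $Kd\beta^2\le k$
ones if $\beta\ge2$. It therefore belongs to the library. When $\Theta_x=a$,
action $a$ is better than every other action at $x$ by exactly $\beta/z$. By
\eqref{eq:decomposition}, the average regret equals
\begin{equation}
\label{eq:bayes_table}
  \frac{T\beta}{2z}\Av\frac1K\sum_{a=1}^K\E_a\{1-u_x(a)\},
\end{equation}
where the laws $P_\vartheta$ now also average over the table.

\emph{A stopped comparison.}
Fix $x$, $a$, and the other coordinates of $\Theta$. Put
$\chi_a=\E_0n_{x,a}/z$. The one-step conditional laws under $P_0$ and $P_a$
differ only when an acquisition reveals a new entry of row $(x,a)$. Suppose $i$
entries of this row have been revealed and $y$ of them are ones. The next new
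entry is a one with probability
\[
  q_0=\frac{\beta^2-\beta-y}{z-i}\ \text{ under }P_0,\qquad
  q_1=\frac{\beta^2-y}{z-i}\ \text{ under }P_a .
\]
Stop the transcript as soon as $i\ge z/2$ or $y\ge\beta^2/2$, and let $E$ be the
event that this happens. Before stopping, $q_0<q_1\le2\beta^2/z\le1/2$, so
\[
  \KL\{\Bern(q_0)\|\Bern(q_1)\}\le\frac{(q_1-q_0)^2}{q_1(1-q_1)}
  \le\frac{2\beta^2}{(z-i)(\beta^2-y)}\le\frac8z .
\]
By the chain rule, the divergence between the stopped transcripts is at most
$8\chi_a$.

Under $P_0$, the stopped transcript reveals in expectation at most $z\chi_a$
entries of the row and at most $2\beta^2\chi_a$ ones. Markov's inequality gives
$P_0(E)\le2\chi_a+4\chi_a$. The variable $\{1-u_x(a)\}\one_{E^c}$ is a function
of the stopped transcript, so Pinsker's inequality gives
\[
  \E_a\{1-u_x(a)\}\ge1-\E_0u_x(a)-6\chi_a-2\sqrt{\chi_a}.
\]

\emph{Averaging.}
By \eqref{eq:null_budget}, $\Av K^{-1}\sum_a\chi_a\le2B/(Kdz)\le1/128$. Also
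$K^{-1}\sum_a\E_0u_x(a)=1/K\le1/2$. By Jensen's inequality,
\eqref{eq:bayes_table} is at least
\[
  \frac{T\beta}{2z}\left(\frac12-\frac6{128}-\frac2{\sqrt{128}}\right)
  \ge\frac{T\beta}{8z}\ge\frac{T\beta Kd}{2056B}.
\]
The lower bound on $\beta$ completes the proof.
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, use Theorem~\ref{thm:main} with $\delta=1/T$ and
$\Gamma_T\le\gamma T\sqrt K$. The failure event adds at most one to the expected
regret.

For the lower bound, let $d=\lfloor\log N/\log K\rfloor$. Then $Kd\le B$ and
$d\ge\log N/(2\log T)$. We prove three bounds. The first two use one-member
libraries.

\emph{Residual term.}
Apply Theorem~\ref{thm:profile} with a constant surrogate and
$\tau\equiv\gamma/2$. The pair $(1/2,\gamma/2)$ is valid at level $\gamma$, so
$\mathfrak R(\gamma)\ge\gamma T\sqrt{Kd/B}/96$.

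\emph{Bandit term.}
Take the family of Theorem~\ref{thm:profile} for budget $T$, a constant
surrogate, and $\tau\equiv1/2$. Replace the surrogate by $S_t=Y_t$. The bridge
$h(x,a,s)=s$ with score zero is then valid at level $0$. Any learner for the
modified family can be run on the original one with budget $T$, by acquiring each
outcome and presenting it as the surrogate. Hence
$\mathfrak R(\gamma)\ge\sqrt{KdT}/96$.

\emph{Library term.}
Apply Theorem~\ref{thm:library} with $\min(d,k)$ contexts. We have
$k\ge\log M/\{2\log(300B)\}$, and $M\ge N$ gives
$\min(d,k)\ge\log N/\{2\log(300T)\}$. Up to a factor $O(\log T)$,
$\mathfrak R(\gamma)$ is therefore at least
\[
  \frac TB\left\{K\log N+\sqrt{K\log N\min(\log M,B)}\right\}
  \ge T\sqrt{\frac{K\log N}{B}}
  \min\left\{1,\sqrt{\frac{K\log N+\log M}{B}}\right\}.
\]
Averaging the three bounds gives the lower bound in \eqref{eq:minimax}.
\end{proof}

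\subsection{Pacing against an unknown residual level}

\begin{proof}[Proof of Proposition~\ref{prop:pacing}]
\emph{Environments.}
Use contexts $\{0,1,\ldots,J_0\}$, the two constant policies, and a constant
surrogate. Let $\tau(0)=0$, $\tau(i)=2^{i-J_0-1}$ for $i\ge1$, and
$T_0=\lfloor T/J_0\rfloor$. The library's only member has bridge $1/2$ and score
$\tau(X_t)$. Outcomes are $Y_t=1/2+\tau(X_t)\zeta_t$ with fresh signs $\zeta_t$.

Environment $(i,\pm)$ presents the contexts $1,\ldots,i$ in consecutive blocks of
length $T_0$, and context $0$ afterward. Its signs are fair, except that under
context $i$ and action $1$ they have mean $\pm\theta$, where
$\theta=\frac14\sqrt{J_0/B}$. One constant policy is optimal on all rounds, and
\[
  2^{-J_0-1}T/J_0\le\overline\Gamma_T
  =\sqrt2\,T_0\sum_{i'=1}^i\tau(i')\le2\sqrt2\,T_0\tau(i).
\]

\emph{A block with few acquisitions.}
Let $P$ be the law of the transcript when all $J_0$ blocks are presented with
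fair signs. Under $P$, some block $i$ has at most $B/J_0$ expected acquisitions.
Restrict the transcript to the first $iT_0$ rounds. The chain rule gives
$\KL(P\|P_{(i,\pm)})\le\theta^2B/J_0=1/16$. Hence $P_{(i,+)}$ and $P_{(i,-)}$ are
within total variation distance $2/\sqrt{32}<1/2$.

Let $E$ be the event that action $1$ is played in at least half of block $i$.
Then $P_{(i,+)}(E^c)+P_{(i,-)}(E)\ge1/2$. For one of the two signs, therefore,
with probability at least $1/4$,
\[
  R_T\ge\frac{\theta\tau(i)T_0}{2}
  \ge\frac{\overline\Gamma_T}{16\sqrt2}\sqrt{\frac{J_0}{B}}
  \ge\frac{\overline\Gamma_T}{23}\sqrt{\frac{J_0}{B}} . \qedhere
\]
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Acquisition after a cheap signal.}
\citet[Appendix~C.6]{lee2026} give a condition under which their learned
refinement lowers one term of their regret bound. That bound also contains an
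inverse-learning-rate term of the full worst-case order, so the refinement does
not change its rate. \citet{wu2026} studies a non-contextual version with a known
law for the signal and finite dictionaries of Bernoulli outcome models. The
resulting bounds depend on how well those models can be told apart.
\citet{ao2026} combine proxy scores with selective audits for fixed-confidence
identification. Theorem~\ref{thm:main} concerns cumulative regret with arbitrary
contexts and requires neither a correct model nor a known surrogate law.

\paragraph{Label-efficient and variance-dependent learning.}
The dependence $T/\sqrt B$ is classical in label-efficient prediction and bandits
\citep{cesabianchi2005,audibert2010}, and our fallback stage is a sampler of that
kind. \citet{mitra2019} obtain bounds in terms of quadratic variation. They also
use restarts triggered by an observed second moment, a standard device that we
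adopt. Their queries do not depend on a current signal, so they are PRE rules in
the sense of Section~\ref{sec:timing}. With no acquisition budget,
\citet{wei2020} study loss predictors that arrive before the action, and
\citet{jia2024} study the effect of reward variance.

\paragraph{Learning a sampling design.}
\citet{he2014} show that importance-sampling variance is jointly convex in
mixture weights and control-variate coefficients. We use the same convexity to
average bridges and scores. \citet{borsos2019} learn mixtures of sampling
distributions online, and \citet{chen2025} learn assignment probabilities together
with linear predictors. Those two papers seek vanishing excess variance. We
accept a constant factor in the variance, which lets the usual small-loss bound
for exponential weights \citep{freund1997} deliver the remainder matched by
Theorem~\ref{thm:library}.

\paragraph{Policy learning and lower-bound techniques.}
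Our policy update is a variant of the one in \citet{lee2026} and belongs to the
Exp4 family \citep{auer2002,beygelzimer2011}. Corollary~\ref{cor:gap} uses the
self-bounding argument of \citet{gaillard2014} and \citet{zimmert2021}. Comparing
each alternative with a null environment follows \citet{auer2002}, and the use of
$\log N/\log K$ independent contexts follows \citet{agarwal2012}.
\citet{chase2025} close the resulting logarithmic gap for bandits with expert
advice against an adaptive adversary, without an acquisition budget.

\end{document}
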